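# Learning behaviorally relevant linear Gaussian dynamics under arbitrarily slow irrelevant dynamics of bounded power

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential subspace identification (PSID) learns the dynamics shared by neural activity and behavior from covariances over a fixed horizon $h$. We ask how much it can be improved when each signal also has private dynamics of bounded power but unrestricted dimension and timescale. First, we construct Gaussian examples, with private oscillations that outlast the recording, in which $N$ samples are worth only $O(h)$ samples to every method based on these covariances, however large $N$ is. Second, we give a randomized algorithm that finds the shared dimension and estimates the shared dynamics with error $O(N^{-1/2})$, uniformly over the private dynamics. It requires stationary Gaussian neural activity, the rank conditions of PSID, and known bounds on the signal powers and the shared subsystem. The private part of behavior can be any sequence of bounded power that is independent of the neural system. Third, for scalar signals and one quickly decaying shared state, this error is optimal up to an absolute constant: the worst private dynamics are no harder than white noise.

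## Introduction

Neural activity and behavior each contain dynamics that are absent from the other. Sani, Pesaran and Shanechi introduced PSID to learn the shared dynamics without first modeling these private ones [1]. Their model allows many behaviorally irrelevant neural states and places no restriction on the dynamics of the behavioral residual. In their simulations, PSID needed about 500 times fewer samples than a method that ignores behavior. Later versions handle measured inputs and smoothing [2,3]. These results suggest a stronger goal: a sample requirement that does not depend on the dimension or the timescales of the private dynamics at all.

Two obstacles stand in the way. First, independent signals with long memory have large sample correlations. These are Yule's nonsense correlations [4], a recognized hazard in neural recordings [5]. Second, the classical remedy is to whiten the signals with fitted models [6], which requires learning the very dynamics that PSID is meant to bypass.

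Existing guarantees do not reach this goal. Finite-sample bounds for stochastic subspace identification depend on the order of the whole system and on the decay of its Kalman predictor [7]. Simchowitz, Boczar and Recht allow adversarial noise and avoid dependence on the stability gap, but they regress on an observed white Gaussian input [8]. Related moment methods also use independent inputs [9]. A passive recording has no such input. Shift tests need only one of two series to be stationary and are valid without mixing assumptions [10,11], but they test independence and give no estimation rate. Recent work on independence testing allows nonmixing series and obtains root-$N$ separation rates on uniformly mixing classes [12].

Here we show that the goal is unattainable from fixed-horizon covariances, but attainable from the recording itself when neural activity is stationary and Gaussian and both signals have bounded power. The main tool is a causal, nonlinear encoding of neural activity whose periodogram is bounded for every input. We use the encoded sequence as an instrument, that is, as the signal with which future behavior is correlated. It takes the place of the white input in ref. 8. To our knowledge, the result is the first root-$N$ guarantee for this model that is uniform over the dimension and memory of the private dynamics.

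## Results

### Overview of the setting

We use the model of ref. 1. Write $x_k\in\mathbb R^{n_1}$ for the relevant state and $x'_k\in\mathbb R^{n_2}$ for the irrelevant state:

$$
\begin{aligned}
x_{k+1}&=Ax_k+w_k, & y_k&=C_1x_k+C_2x'_k+v_k,\\
x'_{k+1}&=A_{21}x_k+A_{22}x'_k+w'_k,\qquad & z_k&=Cx_k+\epsilon_k .
\end{aligned}\tag{1}
$$

We observe neural activity $y_k\in\mathbb R^{n_y}$ and behavior $z_k\in\mathbb R^{n_z}$ for $0\le k<N$. Three assumptions hold throughout.

- **A1.** The vectors $(w_k,w'_k,v_k)$ are centered Gaussian and independent and identically distributed over time. The matrices $A$ and $A_{22}$ are stable, the states are stationary, and the basis is chosen so that $\mathbb E x_kx_k^T=I$.
- **A2.** The sequence $\epsilon$ is probabilistically independent of these noises. It may be non-Gaussian, nonstationary or deterministic.
- **A3.** Each neural channel has variance at most 1, and $\|C\|_F^2+N^{-1}\sum_k\mathbb E|\epsilon_k|^2\le\sigma^2$ for a known $\sigma$.

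There is no bound on $n_2$, and the eigenvalues of $A_{22}$ can be arbitrarily close to the unit circle. We write $\|\cdot\|$ for the operator norm and $s_{\min}$ for the smallest singular value.

The lower bounds concern the simplest case. For $0<\gamma\le1/8$, let $\mathcal M(\gamma)$ be the class of models with

$$
n_1=n_y=n_z=1,\qquad \sigma=1,\qquad A=a\in[-\tfrac12,\tfrac12],\qquad |C\,\mathbb E x_{k+1}y_k|\ge\gamma .
$$

Thus $\gamma$ measures how strongly neural activity covaries with the next sample of behavior.

### Fixed-horizon covariances can be worth only $O(h)$ samples

Let $o_k=(y_k,z_k)^T$. A *horizon-$h$ method* is any measurable, possibly randomized, function of the first $2h$ samples, the last $2h$ samples and the lagged covariances

$$
R(d)=\frac1N\sum_{k=0}^{N-1-d}o_{k+d}o_k^T,\qquad 0\le d<2h. \tag{2}
$$

These data determine all inner products between rows of the past and future data matrices in Table 1 of ref. 1, where the horizon is denoted $i$. The PSID eigenvalue estimate is therefore a horizon-$h$ method. So is any reweighted or regularized estimate computed from the same inner products.

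**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For each $h\ge2$ and $0<\gamma\le1/8$ there is an $N_0$ such that, whenever $N\ge N_0$ and $\tau\ge N_0N$, the class $\mathcal M(\gamma)$ contains two models such that every horizon-$h$ method satisfies*

$$
\mathbb P\left(|\hat a-a|\ge c\min\Big\{1,\frac1{\gamma\sqrt h}\Big\}\right)\ge\frac13
$$

*in at least one of them. Both models are stationary and Gaussian. They have the same private dynamics, consisting in each signal of white noise and $20h$ states whose eigenvalues have modulus $e^{-1/\tau}$.*

The bound does not decrease with $N$, and it holds even if the method is told the parameters of the private dynamics. The examples depend on $N$, so there is no conflict with the consistency of PSID for a fixed ergodic model. Theorem 1 is proved in Supplementary Notes 1 and 2.

### Flat instruments remove the dependence on private dimension and memory

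Stack past neural activity as $\mathbf y_k=(y_{k-h};\dots;y_{k-1})\in\mathbb R^p$, where $p=hn_y$, and future behavior as $\mathbf z_k=(z_k;\dots;z_{k+h-1})$. Define

$$
\Gamma=(C;CA;\dots;CA^{h-1}),\qquad \Delta=\mathbb E x_k\mathbf y_k^T .
$$

A superscript $-$ or $+$ deletes the last or first block row, respectively, so that $\Gamma^+=\Gamma^-A$. As in PSID, the aim is to find the column space of $\Gamma$.

Flat-instrument subspace identification (FSID, Methods) samples $\mathbf y_k$ every $L$ steps, encodes each coordinate, and correlates the result with $\mathbf z_k$. This gives a matrix $\hat H$, from which it computes estimates $\hat n_1,\hat A,\hat C$.

**Theorem 2.** *Assume A1–A3. Fix $h\ge2$, $\alpha\in(0,1)$ and an integer $L\ge h$ with $\|A^L\|\le1/2$. Suppose that $m=\lfloor(N-h)/(2L)\rfloor\ge3$. Set*

$$
T=2\sqrt{\log(12p/\alpha)},\qquad \Lambda=32T\sqrt{3/\alpha},
$$

$$
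\theta=13\Lambda\sigma\sqrt{\frac{ph}{m}},\qquad
\theta'=\Lambda\left(6\sqrt{\frac{pn_1}{m}}+2\|A^L\|\,\|\Delta\|_F\right).
$$

*With probability at least $1-\alpha$, both of the following hold.*

*(a) $\hat H=\Gamma(\Delta+B)+E$, where $\|B\|_F\le\theta'$ and $\|E\|_F\le\theta$. Also $\hat n_1\le n_1$.*

*(b) Suppose in addition that $\Gamma^-$ and $\Delta$ have rank $n_1$. Put $\kappa=s_{\min}(\Gamma)s_{\min}(\Delta)$ and $\chi=\min_{v\ne0}|\Gamma^-v|/|\Gamma v|$. If $\theta'\le s_{\min}(\Delta)/2$ and $\theta\le\chi\kappa/16$, then $\hat n_1=n_1$ and*

$$
\|\hat A-Q^{-1}AQ\|\le\frac{22\,\theta}{\kappa\chi^2},\qquad \|\hat C-CQ\|\le\frac{4\theta}{\kappa}
$$

*for an invertible $Q$ such that all singular values of $\Gamma Q$ lie in $[3/4,5/4]$.*

The rank conditions are those needed by the first stage of PSID. The remaining conditions in (b) hold once $L$, and then $N$, exceed thresholds that depend only on $A,C,\Delta,h,\sigma$ and $\alpha$. In particular, $L$ need not grow with $N$, because the bias $\Gamma B$ lies in the column space being estimated. The error is therefore $O(N^{-1/2})$, with no dependence on $n_2$, on the decay of $x'$, or on the temporal structure of $\epsilon$. Theorem 2 is proved in Supplementary Notes 3 and 4.

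### In the scalar class, the worst private dynamics are no harder than white noise

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $N\ge1$ and $0<\gamma\le1/8$. Let $r=\min\{1,1/(\gamma\sqrt N)\}$.*

*(a) An estimator based on FSID with $h=2$, which does not use $\gamma$, satisfies $\mathbb P(|\hat a-a|\le c_2r)\ge0.9$ in every model of $\mathcal M(\gamma)$.*

*(b) Every estimator satisfies $\mathbb P(|\hat a-a|\ge c_1r)\ge1/3$ in some model of $\mathcal M(\gamma)$ with $n_2=0$ and white Gaussian $\epsilon$.*

Theorems 1 and 3 measure the room for improvement. At fixed $h$ and $\gamma$, the worst-case error of PSID on $\mathcal M(\gamma)$ stays bounded away from zero, while the best possible error is of order $1/(\gamma\sqrt N)$. Beyond FSID, only a constant factor can be gained on this class. Theorem 3 is proved in Supplementary Note 5.

## Discussion

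Under A1–A3, learning the relevant dynamics requires neither a model of the private dynamics nor a recording long enough for them to mix. A bound on their power is enough. The information that makes this possible can be lost when the recording is reduced to fixed-horizon covariances.

Some structure in one of the two signals is necessary. To see this, add independent records from two of the models in equation (4) with different values of $a$. Conditionally on either record, the sum is the other model plus deterministic disturbances in both signals, whose power is bounded with high probability. If such disturbances were allowed in $y$ as well as in $z$, the same data would support both values of $a$.

The results have several limits. Theorem 1 is a worst-case statement and does not show that the experimental findings of ref. 1 are affected. It does not cover horizons that grow with $N$ or likelihood methods that use the full record. Theorem 2 recovers $n_1$, $A$ and $C$, but not the optimal decoder, which also depends on the irrelevant neural dynamics. Its constants are large, we do not claim that its dependence on $n_y$, $L$ or $\alpha$ is optimal, and we have not tested FSID on recordings.

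Finally, the encoder behind the sharp rate is defined through volumes of convex sets, and we give no running-time bound for it. An explicit alternative takes $O(m^2)$ operations per coordinate and multiplies $\theta$ by at most $\sqrt{\log(32m)}$ (Supplementary Note 3).

## Methods

### Causal flattening

An instrument must meet three requirements. A bounded periodogram limits its accidental correlation with $\epsilon$. Causality keeps it independent of future state noise. It must also remain correlated with the relevant state. The following deterministic lemma is the basis for all three.

**Lemma 1.** *For every $m$ there is a Borel rule that maps each $b\in[-1,1]^m$ to a vector $\xi\in[-1,1]^m$ of the form*

$$
\xi_j=\mu_j+\tfrac18g_jb_j,\qquad \mu_j\in[-1,1],\quad g_j\in\{0,1\},
$$

*where $\mu_j$ and $g_j$ depend only on $b_1,\dots,b_{j-1}$, and*

$$
\sum_{j=1}^m g_j\ge\frac m2,\qquad \sup_{\omega}\Big|\sum_{j=1}^m\xi_je^{ij\omega}\Big|\le7\sqrt m. \tag{3}
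$$

It is known that the set of sequences with bounded periodogram has large volume. Such estimates go back to work in discrepancy theory [13,14] and are also used for peak-limited communication [15]. The additional step here is to steer an arbitrary input into this set causally. It is inspired by Knothe's coordinate-by-coordinate transport of convex bodies [16].

### FSID: flat-instrument subspace identification

Table 1 gives the algorithm. Its random offset uses stationarity in the spirit of the shift test [10]. Its last step is the standard recovery of a system from its observability matrix [17]. All random draws are independent of the data.

**Table 1. FSID, with $m$, $T$ and $\theta$ as in Theorem 2.**

1. Draw $s$ uniformly from $\{0,\dots,mL-1\}$. Set $k_j=h+s+(j-1)L$ for $1\le j\le m$.
2. For each coordinate $\ell=1,\dots,p$:
   - Set $u_j=(\mathbf y_{k_j})_\ell+\eta_j$, with fresh independent standard Gaussian variables $\eta_j$.
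   - Let $b_j$ be $u_j/T$ clipped to $[-1,1]$. Obtain $\xi_j$ and $g_j$ from Lemma 1.
   - Set $\pi_j=g_j1\{|u_j|<T\}/(8T)$ and $\bar\pi=m^{-1}\sum_j\pi_j$.
   - Set column $\ell$ of $\hat H$ to $(m\bar\pi)^{-1}\sum_j\mathbf z_{k_j}\xi_j$, or to zero if $\bar\pi=0$.
3. Let $\hat n_1$ be the number of singular values of $\hat H$ that exceed $\theta$. Let $\hat U$ contain the corresponding left singular vectors.
4. Return $\hat A=(\hat U^-)^\dagger\hat U^+$, and take $\hat C$ to be the first block row of $\hat U$.

Only observed samples are used, since $h\le k_j\le2mL-1<N-h$.

## Supplementary Notes

### Supplementary Note 1: Two models with white private noise

Let $\lambda=4\gamma\le1/2$, $a\in[1/4,1/2]$ and $\mathbf 1=(1,1)^T$. Let $x$ be the stationary Gaussian autoregression with coefficient $a$ and unit variance. Define

$$
o^0_k=\sqrt\lambda\,x_k\mathbf 1+e_k, \tag{4}
$$

where $e$ is independent white Gaussian noise with covariance $I/4$. Take the two coordinates as $y_k$ and $z_k$. Each has variance at most $3/4$, and $C\,\mathbb Ex_{k+1}y_k=\lambda a\ge\gamma$. The model therefore belongs to $\mathcal M(\gamma)$.

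Compare $a=1/4$ with $a'=1/4+\beta$, where $0<\beta\le1/4$. The mean value theorem gives

$$
\sum_{d\in\mathbb Z}\big|a^{|d|}-a'^{|d|}\big|\le2\beta\sum_{d\ge1}d\,2^{1-d}=8\beta. \tag{5}
$$

Let $\Sigma,\Sigma'$ be the two covariance matrices of $o^0$ on any set of $n$ times. Both dominate $I/4$, and (5) gives $\|\Sigma-\Sigma'\|_F\le16\lambda\beta\sqrt n$. The sum of the two Kullback–Leibler divergences is

$$
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le8\|\Sigma-\Sigma'\|_F^2 .
$$

By Pinsker's inequality, the total variation distance between the two laws satisfies

$$
\mathrm{TV}\le32\lambda\beta\sqrt n. \tag{6}
$$

We will use Le Cam's two-point argument. If the laws of a statistic under $a$ and $a'$ are within $1/3$ in total variation, the two error probabilities of any test sum to at least $2/3$. Hence every estimator based on that statistic errs by at least $\beta/2$ with probability at least $1/3$ under one of the two values.

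### Supplementary Note 2: Proof of Theorem 1

**Construction.** Put $F=2h$, $\rho=e^{-1/\tau}$ and

$$
\omega_f=\frac{\pi(2f-1)}{2F},\qquad \omega_{fl}=\omega_f+\frac{2\pi l}{N},\qquad 1\le f\le F,\quad1\le l\le5 .
$$

Let $\zeta^{fl}_k\in\mathbb C^2$ be stationary first-order autoregressions with coefficients $\rho e^{i\omega_{fl}}$, circular Gaussian noise and covariance $I$. Take them independent of each other and of $o^0$. Define

$$
o_k=o_k^0+\frac1{\sqrt{10F}}\sum_{f,l}\operatorname{Re}\zeta_k^{fl}.
$$

The two coordinates of the added term are independent. Each has variance $1/4$ and is generated by $10F=20h$ real states. Taking the first as irrelevant neural activity and the second as part of $\epsilon$ gives a model in $\mathcal M(\gamma)$.

Let $J$ consist of the first $F$ and the last $F$ times. A horizon-$h$ method sees $S=((R(d))_{d<F},(o_k)_{k\in J})$. We first replace $S$ by a simpler statistic.

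**An idealized statistic.** Put $V_{fl}=\zeta_0^{fl}$, $W_f=\sum_lV_{fl}V_{fl}^*$ and $R_a(d)=\mathbb E\,o^0_{k+d}(o^0_k)^T$. Let $S^\circ$ consist of

$$
\begin{aligned}
R^\circ(d)&=R_a(d)+\frac1{20F}\sum_f\operatorname{Re}\big(W_fe^{i\omega_fd}\big), &&0\le d<F,\\
o_k^\circ&=o_k^0+\frac1{\sqrt{10F}}\sum_f\operatorname{Re}\Big(e^{i\omega_fk}\sum_lV_{fl}\Big), &&k\in J.
\end{aligned}\tag{7}
$$

We need one identity. For real $2\times2$ matrices $G(0),\dots,G(F-1)$ with $G(0)$ symmetric, set $G(-d)=G(d)^T$ and $D_G(\omega)=\sum_{|d|<F}G(d)e^{-i\omega d}$. This matrix is Hermitian. The $2F$ points $\pm\omega_f$ are equally spaced on the circle, so

$$
G(d)=\frac1F\sum_f\operatorname{Re}\big(D_G(\omega_f)e^{i\omega_fd}\big),\qquad 0\le d<F. \tag{8}
$$

**Step 1: $\mathrm{TV}(S,S^\circ)\to0$ as $N\to\infty$ and $\tau/N\to\infty$, for fixed $h,\gamma,a$.**

We use the following special case of a known continuity theorem [18]. Let $Z$ have a density on $\mathbb R^n$. Let $P_N,P$ be polynomial maps of degree at most two, with the coefficients of $P_N$ converging to those of $P$. If the derivative of $P$ is onto at some point, then $\mathrm{TV}(P_N(Z),P(Z))\to0$.

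For completeness, here is the reason. The derivative is onto on an open set of full measure. Near each point of this set, appending some input coordinates makes $P$ a diffeomorphism. The maps $P_N$ with the same coordinates appended converge to it in $C^1$, so they are eventually diffeomorphisms on a small ball. Change of variables gives $L^1$ convergence of the images of any continuous density with compact support in that ball. Finite combinations of such densities approximate the density of $Z$ in $L^1$.

It suffices to treat each residue class of $N$ modulo $4F$. Within a class, the phases in (7) do not depend on $N$. Let $Z$ collect all $V_{fl}$ and the noises $e_k$ for $k\in J$. Its law is a fixed nondegenerate Gaussian. Write

$$
\zeta_k^{fl}=\rho^ke^{i\omega_{fl}k}V_{fl}+r_k^{fl}.
$$

The remainders are independent of $Z$, and $\mathbb E|r_k^{fl}|^2\le4N/\tau\to0$ for $0\le k<N$.

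Condition on $x$, the remainders and the noises $e_k$ for $k\notin J$. Subtract $\sqrt\lambda x_k\mathbf 1$ from the samples in $J$ in both statistics, which preserves their conditional distance. They become $P_N(Z)$ and $P(Z)$ for polynomial maps of degree at most two, where $P$ is deterministic and does not depend on $N$. The coefficients of $P_N$ converge in probability to those of $P$, for the following reasons.

- For the samples in $J$, the remainders vanish and $\rho^ke^{2\pi ilk/N}\to1$.
- The constant term of $R(d)$ tends to $R_a(d)$ by the law of large numbers. Terms containing a remainder vanish by Cauchy–Schwarz.
- Coefficients in $R(d)$ that involve $e_k$ with $k\in J$ are $O(1/N)$ in probability.
- The other coefficients linear in $V_{fl}$ are, up to vanishing terms, averages of $o_k^0$ with bounded deterministic weights. They vanish because $o^0$ has summable covariances.
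- For the terms quadratic in $V$, we have $\rho^k\to1$ uniformly for $k<N$. The time average of $e^{i(\omega_{fl}+\omega_{f'l'})k}$ tends to zero. So does that of $e^{i(\omega_{fl}-\omega_{f'l'})k}$ unless $(f,l)=(f',l')$. The surviving terms are those in (7).

The derivative of $P$ is onto wherever all $W_f$ are invertible, with $R(0)$ regarded as a symmetric matrix. Indeed, moving each $V_{fl}$ in the direction $\frac12DW_f^{-1}V_{fl}$ moves $W_f$ in any prescribed Hermitian direction $D$. By (8), this gives every direction for $R^\circ$. The noises $e_k$ then control the samples in $J$ without changing $R^\circ$.

The conditional distance thus tends to zero in probability. Taking expectations proves Step 1.

**Step 2: the idealized statistic carries little information about $a$.**

Let $U_f=5^{-1/2}\sum_lV_{fl}$. A unitary change of variables in $l$ gives $W_f=U_fU_f^*+W'_f$, where $W'_f$ is independent of $U_f$ and is a $2\times2$ complex Wishart matrix with four degrees of freedom. Its density on positive definite Hermitian matrices is $q(W)\propto(\det W)^2e^{-\operatorname{tr}W}$ [19].

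By (7) and (8), $S^\circ$ is a function, not depending on $a$, of three independent objects:

$$
(U_f)_f,\qquad(o^0_k)_{k\in J},\qquad\big(W'_f+20D_{R_a}(\omega_f)\big)_f .
$$

Compare $a=1/4$ and $a'=1/4+\beta$. The first object has the same law in both cases. By (6), the laws of the second differ by at most $32\lambda\beta\sqrt{2F}$.

For the third, $\sqrt q\propto\det(W)e^{-\operatorname{tr}W/2}$ vanishes on the boundary of the positive cone. Its extension by zero is Lipschitz and has a square-integrable gradient. Hence

$$
\|\sqrt{q(\cdot-D)}-\sqrt q\|_{L^2}\le c_3\|D\|_F
$$

for an absolute constant $c_3$. By (5), each of the $F$ shifts changes by at most $320\lambda\beta$ in Frobenius norm. Squared $L^2$ distances between root densities are subadditive over products, and the $L^2$ distance bounds total variation. The laws of the third object therefore differ by at most $320c_3\lambda\beta\sqrt F$.

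Choose $\beta=2c\min\{1,1/(\gamma\sqrt h)\}$ with a small absolute $c\le1/8$. The two laws of $S^\circ$ then differ by at most $1/4$. By Step 1, there is an $N_0$ such that the two laws of $S$ differ by at most $1/3$ whenever $N\ge N_0$ and $\tau/N\ge N_0$. The two-point argument completes the proof. ∎

### Supplementary Note 3: Proof of Lemma 1

Let $K$ be the compact convex set of $\xi\in[-1,1]^m$ that satisfy the second inequality in (3).

**The volume of $K$.** Take $8m$ equally spaced frequencies $\omega$. Let $r_1,\dots,r_{16m}\in[-1,1]^m$ be the corresponding vectors $(\cos j\omega)_j$ and $(\sin j\omega)_j$. Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree $m$ by $m$ times its maximum modulus. Every frequency is within $\pi/(8m)$ of the grid, so

$$
\sup_\omega\Big|\sum_j\xi_je^{ij\omega}\Big|\le\frac{\sqrt2}{1-\pi/8}\max_n|\langle r_n,\xi\rangle|\le\frac73\max_n|\langle r_n,\xi\rangle| . \tag{9}
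$$

Thus $K$ contains the intersection of the slabs $|\xi_j|\le1$ and $|\langle r_n,\xi\rangle|\le3\sqrt m$. Šidák's inequality says that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [20]. The Gaussian density is at most $(2\pi)^{-m/2}$. Therefore

$$
2^{-m}\operatorname{vol}K\ge\big(\sqrt{\pi/2}\cdot0.6826\cdot0.9973^{16}\big)^m\ge0.8^m .
$$

**The rule.** Given $\xi_1,\dots,\xi_j$, let $\mathsf V_j$ be the fraction of $[-1,1]^{m-j}$ that completes them to a point of $K$. Thus $\mathsf V_0\ge0.8^m$ and $\mathsf V_m=1\{\xi\in K\}$.

Suppose that $\mathsf V_{j-1}>0$, and let $f(t)$ be the value of $\mathsf V_j$ when $\xi_j=t$. The average of $f$ over $[-1,1]$ is $\mathsf V_{j-1}$. By Brunn–Minkowski and compactness of $K$, the set $\{f\ge v\}$ is empty or a closed interval for every $v>0$. Let $I=\{f\ge\mathsf V_{j-1}/2\}$.

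- If $I$ has length at least $1/4$, set $g_j=1$ and let $\mu_j$ be its midpoint. Then $\xi_j\in I$ for every $b_j$, so $\mathsf V_j\ge\mathsf V_{j-1}/2$.
- Otherwise $\mathsf V_{j-1}\le\mathsf V_{j-1}/2+(\max f)/8$, so $\max f\ge4\mathsf V_{j-1}$. Set $g_j=0$ and let $\mu_j$ be the midpoint of $\{f\ge4\mathsf V_{j-1}\}$. Then $\mathsf V_j\ge4\mathsf V_{j-1}$.

These choices depend only on earlier inputs. They are Borel because section volumes of a compact set are upper semicontinuous. Since $\mathsf V_m>0$, we have $\xi\in K$. With $g=\sum_jg_j$,

$$
1\ge0.8^m\,2^{-g}\,4^{m-g}.
$$

Hence $8^g\ge3.2^m>8^{m/2}$, which gives $g\ge m/2$. ∎

**An explicit alternative.** This version uses Spencer's hyperbolic cosine potential [21]. Put $t=2\sqrt{\log(32m)/m}\le4$, $S_{nj}=\sum_{l\le j}r_{nl}\xi_l$ and $\Psi_j=\sum_n\cosh(tS_{nj})$. Choose

$$
g_j=1,\qquad\mu_j=-\tfrac18\operatorname{sign}\sum_nr_{nj}\sinh(tS_{n,j-1}).
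$$

Then $|\xi_j|\le1/4$ and $\xi_j\sum_nr_{nj}\sinh(tS_{n,j-1})\le0$ for every $b_j$. For $|v|\le1$ we have $\cosh(u+v)\le(1+v^2)\cosh u+v\sinh u$. It follows that $\Psi_j\le(1+t^2/16)\Psi_{j-1}$, and so

$$
\max_n|S_{nm}|\le\frac{\log(32m)+mt^2/16}{t}=\frac58\sqrt{m\log(32m)} .
$$

By (9), Lemma 1 holds for this rule with $7$ replaced by $2\sqrt{\log(32m)}$. The constant 7 enters the proof of Theorem 2 only through Step 2 below. That theorem therefore holds for this rule with $\theta$ multiplied by $\sqrt{\log(32m)}$.

### Supplementary Note 4: Proof of Theorem 2

Fix one coordinate $\ell$ in Steps 1–4, and let $\delta$ be the corresponding column of $\Delta$. Write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Decompose future behavior as

$$
\mathbf z_k=\Gamma x_k+\mathbf e_k+\boldsymbol\epsilon_k, \tag{10}
$$

where $\boldsymbol\epsilon_k=(\epsilon_k;\dots;\epsilon_{k+h-1})$ and $\mathbf e_k$ has blocks $C(x_{k+r}-A^rx_k)$ for $0\le r<h$.

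**Step 1: the normalizer.** Each $u_j$ is centered Gaussian with variance at most 2. Thus $\mathbb P(|u_j|\ge T)\le e^{-T^2/4}=\alpha/(12p)$. By Markov's inequality, at most $m/4$ indices have $|u_j|\ge T$, except with probability at most $\alpha/(3p)$. Combining this with (3) and a union bound gives

$$
\bar\pi\ge\frac1{32T}\quad\text{for all $p$ coordinates, with probability at least }1-\alpha/3. \tag{11}
$$

**Step 2: private behavior.** By stationarity, the conditional law of $(u_1,\dots,u_m)$ given $s$ does not depend on $s$. Together with A2, this makes $\xi$, $s$ and $\epsilon$ mutually independent.

Extend $\boldsymbol\epsilon_k$ by zero outside $h\le k\le N-h$. For fixed $\xi$ and $\epsilon$, Parseval's identity and (3) give

$$
\sum_{s\in\mathbb Z}\Big|\sum_j\xi_j\boldsymbol\epsilon_{h+s+(j-1)L}\Big|^2\le49m\sum_k|\boldsymbol\epsilon_k|^2\le49mh\sum_{k=0}^{N-1}|\epsilon_k|^2 .
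$$

Put $\sigma_\epsilon^2=N^{-1}\sum_k\mathbb E|\epsilon_k|^2$. There are $mL$ offsets, and $N<2L(m+1)+h\le3Lm$. Averaging yields

$$
\Big\|\frac1m\sum_j\boldsymbol\epsilon_{k_j}\xi_j\Big\|_2^2\le\frac{147\,h\sigma_\epsilon^2}{m}. \tag{12}
$$

**Step 3: future state noise.** In this step and the next, condition on $s$. The vector $\mathbf e_{k_j}$ is a linear function of $w_{k_j},\dots,w_{k_j+h-2}$. It is independent of $\eta$ and of all noises before time $k_j$. These determine $\xi_1,\dots,\xi_j$ and, since $L\ge h$, the earlier vectors $\mathbf e_{k_l}$. The terms $\mathbf e_{k_j}\xi_j$ are therefore orthogonal.

The covariance of $x_{k+r}-A^rx_k$ is at most $I$, so $\|\mathbf e_k\|_2^2\le h\|C\|_F^2$. Combining this with (12) and Cauchy–Schwarz gives

$$
\Big\|\frac1m\sum_j(\mathbf e_{k_j}+\boldsymbol\epsilon_{k_j})\xi_j\Big\|_2\le\big(\|C\|_F+\sqrt{147}\,\sigma_\epsilon\big)\sqrt{\frac hm}\le13\sigma\sqrt{\frac hm}. \tag{13}
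$$

**Step 4: the instrument retains the signal.** Put $X_j=x_{k_j}$, $\Phi=A^L$ and $\phi=\|\Phi\|\le1/2$. Let $\mathcal U_j$ be the sigma-field generated by $u_1,\dots,u_j$. Define

$$
\hat X_j=\mathbb E[X_j\mid\mathcal U_j],\qquad\tilde X_j=X_j-\hat X_j .
$$

With $X_0=\hat X_0=0$, write

$$
X_j=\Phi X_{j-1}+\nu_j,\qquad\hat X_j=\Phi\hat X_{j-1}+\hat\nu_j .
$$

The $\nu_j$ are independent, and $\nu_j$ is independent of $\mathcal U_{j-1}$. Consequently $\mathbb E[\hat\nu_j\mid\mathcal U_{j-1}]=0$, so the $\hat\nu_j$ are uncorrelated as well. Both $\nu_j$ and $\hat\nu_j$ have covariance at most $I$. We make three estimates.

*The size of $\hat X_j$.* The added noise $\eta$ ensures that the covariance of $(u_1,\dots,u_j)$ is at least $I$. Also $\mathbb EX_ju_l=\Phi^{j-l}\delta$ for $l\le j$. The Gaussian regression formula therefore gives

$$
\|\hat X_j\|_2^2\le\sum_{l\le j}|\Phi^{j-l}\delta|^2\le\tfrac43|\delta|^2. \tag{14}
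$$

*The unobserved part.* Let $l\le j$. The pair $(\tilde X_j,\ \tilde X_l-\mathbb E[\tilde X_l\mid\mathcal U_j])$ is centered and independent of $\mathcal U_j$, by Gaussianity. Thus $\mathbb E[\tilde X_j^T\tilde X_l\mid\mathcal U_j]$ is constant. Since $\xi_j\xi_l$ is $\mathcal U_j$-measurable,

$$
\mathbb E[\xi_j\xi_l\tilde X_j^T\tilde X_l]=\mathbb E[\xi_j\xi_l]\,\mathbb E[\tilde X_j^T\tilde X_l].
$$

It follows that $\|\sum_j\xi_j\tilde X_j\|_2$ is at most the maximum of $\|\sum_jt_j\tilde X_j\|_2$ over deterministic $t\in[-1,1]^m$. For such $t$,

$$
\sum_jt_jX_j=\sum_l\Big(\sum_{j\ge l}t_j\Phi^{j-l}\Big)\nu_l ,
$$

and each inner matrix has norm at most 2. So this sum has norm at most $2\sqrt{n_1m}$, and the same holds with $\hat X$ in place of $X$. Hence

$$
\Big\|\sum_j\xi_j\tilde X_j\Big\|_2\le4\sqrt{n_1m}. \tag{15}
$$

*The newly observed part.* Let $\delta_j=\mathbb E\hat\nu_ju_j=\delta-\Phi\,\mathbb E\hat X_{j-1}u_j$. Then $|\delta_j|\le\sqrt2$, and (14) gives $|\delta_j-\delta|\le2\phi|\delta|$.

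Given $\mathcal U_{j-1}$, the pair $(\hat\nu_j,u_j)$ is Gaussian with cross-covariance $\delta_j$, and $\hat\nu_j$ is centered. Gaussian integration by parts (Stein's identity) gives

$$
\mathbb E[\hat\nu_jb_j\mid\mathcal U_{j-1}]=\frac{\delta_j}{T}\,\mathbb P(|u_j|<T\mid\mathcal U_{j-1}).
$$

Because $\mu_j$ and $g_j$ are $\mathcal U_{j-1}$-measurable, the variables $M_j=\hat\nu_j\xi_j-\pi_j\delta_j$ are martingale differences. As $0\le\pi_j\le1/8$, they satisfy $\|M_j\|_2\le2\sqrt{n_1}$.

Now use the identity

$$
X_j\xi_j-\pi_j\delta=\tilde X_j\xi_j+M_j+\pi_j(\delta_j-\delta)+\Phi\hat X_{j-1}\xi_j .
$$

The last two terms together have norm at most $(1/4+\sqrt{4/3})\phi|\delta|\le2\phi|\delta|$. With (15) and the orthogonality of the $M_j$, we obtain

$$
\Big\|\frac1m\sum_jX_j\xi_j-\bar\pi\delta\Big\|_2\le6\sqrt{\frac{n_1}{m}}+2\phi|\delta|. \tag{16}
$$

**Step 5: proof of (a).** Let $E_0$ and $B_0$ be the matrices whose columns are the vectors in (13) and (16), respectively. Summing over columns gives

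$$
(\mathbb E\|E_0\|_F^2)^{1/2}\le\theta/\Lambda,\qquad(\mathbb E\|B_0\|_F^2)^{1/2}\le\theta'/\Lambda .
$$

By Markov's inequality, each Frobenius norm exceeds $\sqrt{3/\alpha}$ times its bound with probability at most $\alpha/3$. Work on the event that neither does and that (11) holds. It has probability at least $1-\alpha$.

Let $D$ be the diagonal matrix of the normalizers $\bar\pi$, so that $\|D^{-1}\|\le32T$. By (10),

$$
\hat H=\Gamma(\Delta+B_0D^{-1})+E_0D^{-1}.
$$

This is the required decomposition. Its first term has rank at most $n_1$, so at most $n_1$ singular values of $\hat H$ exceed $\theta$.

**Step 6: proof of (b).** The $n_1$th singular value of $\Gamma(\Delta+B)$ is at least $\kappa/2$. That of $\hat H$ is at least $\kappa/2-\theta\ge\kappa/4>\theta$. Hence $\hat n_1=n_1$.

Let $\hat U\hat S\hat V^T$ be the truncated singular value decomposition of $\hat H$. Then

$$
\hat U=\Gamma Q+E_1,\qquad Q=(\Delta+B)\hat V\hat S^{-1},\qquad\|E_1\|\le\frac{4\theta}\kappa\le\frac\chi4 .
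$$

The first block row gives the bound on $\hat C$. The singular values of $\Gamma Q$ lie in $[3/4,5/4]$, so $Q$ is invertible. Moreover, $s_{\min}(\Gamma^-Q)\ge3\chi/4$ and $s_{\min}(\hat U^-)\ge\chi/2$.

Let $A'=Q^{-1}AQ$. From $\Gamma^+Q=\Gamma^-QA'$ we obtain $\|A'\|\le5/(3\chi)$ and

$$
\hat A-A'=(\hat U^-)^\dagger(E_1^+-E_1^-A').
$$

Therefore

$$
\|\hat A-A'\|\le\frac2\chi\cdot\frac{4\theta}\kappa\Big(1+\frac5{3\chi}\Big)\le\frac{22\,\theta}{\kappa\chi^2}. \qquad ∎
$$

### Supplementary Note 5: Proof of Theorem 3

**Upper bound.** Take $h=2$ and $\alpha=0.1$, so that $\Lambda$ is an absolute constant. Choose an absolute integer $L\ge2$ with $2\Lambda2^{-L}\le1/4$. If $m\ge3$ and FSID returns dimension one, output its estimate clipped to $[-1/2,1/2]$. Otherwise output zero.

In $\mathcal M(\gamma)$ we have $|C|\le1$ and $\Gamma=C(1,a)^T$, and $\Delta$ is a single row containing the entry $\mathbb Ex_{k+1}y_k$. Thus

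$$
\kappa\ge\gamma,\qquad s_{\min}(\Delta)=\|\Delta\|_F\ge\gamma,\qquad\chi\ge2/\sqrt5 .
$$

The term of $\theta'$ containing $A^L$ is at most $s_{\min}(\Delta)/4$. Its other term and $\theta$ are both $O(N^{-1/2})$. All conditions of Theorem 2 therefore hold once $\gamma^2N$ exceeds an absolute constant, and the error is then $O(1/(\gamma\sqrt N))$ with probability at least $0.9$. For smaller $\gamma^2N$, the quantity $r$ is bounded below by an absolute constant and the error is at most 1. This proves (a).

**Lower bound.** Use the two models of Supplementary Note 1 with $\beta=r/384$. By (6) with $n=N$ and $\lambda=4\gamma$, the laws of the full record differ by at most $1/3$. The two-point argument proves (b) with $c_1=1/768$. ∎
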